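# Principal Component Analysis of Standardized Data in High-Dimensional Approximate Factor Models: Asymptotic Theory without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before principal components are extracted from a panel of $n$ series of length $T$, each series is usually divided by its sample standard deviation. We show that this step makes moment conditions on the idiosyncratic components largely unnecessary. First, allowing for serial and cross-sectional dependence, we prove a rate for the estimated factors that involves no moments. When $n$ and $T$ are comparable, any finite moment of order above one gives consistency. Second, for i.i.d. idiosyncratic components with tail index $\alpha<2$, where the unstandardized estimator always fails, we find the number of series at which consistency begins. It is of order $T^{2/\alpha-1}$ for $\alpha>1$ and $T^{4/\alpha-3}\log T$ for $\alpha\le1$, with an exact constant for $\alpha<1$, except that skewness can rule out consistency when $\alpha\le1/2$. Third, in wide panels the estimated factors are asymptotically normal despite the infinite variance, and a small change in the usual standard errors gives valid confidence regions even for Cauchy errors.

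## 1 Introduction

Suppose that $n$ time series, observed for $T$ periods, are generated by the $r$-factor model
$$x_{it}=\lambda_i'F_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}$$
with loadings $\lambda_i$, factors $F_t$, and weakly dependent idiosyncratic components $e_{it}$. The number of factors $r$ is fixed and known.

The theory of Principal Component Analysis (PCA) for this model goes back to Bai (2003) and is reviewed and extended by Barigozzi (2022). With four idiosyncratic moments, the factor space is estimated at rate $\min(\sqrt n,T)$. If also $\sqrt n/T\to0$, the estimated factors behave like an unfeasible Ordinary Least Squares (OLS) regression on the true loadings.

Barigozzi (2022, Section 2) recommends that the data always be centered and divided by their sample standard deviations $s_i$. His Section 9 works out the effect of centering, but the division does not enter his theory. What does the division do?

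If $s_i$ converges, it should only change the weights in the cross-sectional regression. However, $s_i$ is computed from the same observations that it divides. Standardizing is therefore a self-normalization in the sense of Logan et al. (1973), and it remains meaningful when there is no variance to estimate. We show that the estimator used in practice then behaves very differently from the one studied in theory.

Three strands of earlier work are close to ours.

The first concerns rescaled data with finite variances. Bai and Liao (2013) study weighted PCA. Morales-Jimenez et al. (2021), Fan et al. (2022), and Zhou and Yin (2026) study sample correlation matrices in spiked and factor models.

The second concerns heavy-tailed noise without factors. The leading eigenvalues of the sample covariance matrix are then produced by single observations (Auffinger et al., 2009), and Heiny and Yao (2022) find the limiting spectral distribution of the sample correlation matrix.

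The third replaces PCA by a robust method. Examples are truncation under slightly more than two moments (Barigozzi et al., 2024), Kendall's tau under elliptical distributions (He et al., 2022), and quantile regression under conditions on densities (Chen et al., 2021). Under their own assumptions, such methods can converge faster than the estimator studied here.

We know of no earlier result on the consistency or the distribution of standardized principal components when the idiosyncratic variance is infinite.

**Contributions and outline.** Sections 2 and 3 define the estimator and state the assumptions. The results are the following.

*Consistency without moments.* Section 4 shows that the role of $n$ is taken by an effective dimension $N$, which is essentially the expected sum of the $R^2$'s of the series. The estimated factors are equivalent to a Weighted Least Squares (WLS) estimator with random weights.

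*Thresholds.* Section 5 determines, for every tail index $\alpha\in(0,2)$, how many series are necessary and sufficient for consistency. The mechanism changes at $\alpha=1$ and again at $\alpha=1/2$.

*Asymptotic distribution.* Section 6 proves a studentized Central Limit Theorem (CLT) when $n/T\to\infty$. Section 7 finds the non-Gaussian limit when $n/T$ has a finite positive limit. Section 8 discusses inference.

*Proofs.* The two theorems are proved in the text. Appendix A gives primitive conditions, Appendix B proves the propositions, and Appendix C contains the auxiliary lemmas.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mu_j(\cdot)$ for the $j$th largest eigenvalue. The centering matrix is $M:=I_T-T^{-1}\mathbf 1\mathbf 1'$, and $\iota_t$ is the $t$th coordinate vector. Positive constants $c,C$ may change from line to line. Limits are taken as $n,T\to\infty$, and $a\ll a'$ means $a/a'\to0$. Throughout,
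$$d:=\frac nT,\qquad \kappa:=\frac n{T-1},\qquad b:=d+\frac{\log T}{\log(2+T/n)} .$$

## 2 Estimation of factor models from standardized data

Let $x_i$ and $e_i$ be the $T$-dimensional vectors of observations and idiosyncratic components of series $i$. We suppose that, almost surely, neither is a constant vector, and define
$$y_i:=\frac{Mx_i}{\|Mx_i\|},\qquad Y:=(y_1\cdots y_n),\qquad S:=YY'. \tag{2}$$
The standardized observations are $\sqrt T\,y_{it}$, and $Y'Y$ is the sample correlation matrix. Notice that $S/n$ is a spatial sign covariance matrix, as in the spherical PCA of Locantore et al. (1999), with whole series in the role of observations.

Let the diagonal matrix $\hat L$ contain the $r$ largest eigenvalues of $S$, and let $\hat V$ contain the corresponding normalized eigenvectors. The estimated factors, loadings, and residuals are
$$\hat F_t:=\sqrt T\,\hat V'\iota_t,\qquad \hat\lambda_i:=\hat V'y_i,\qquad \hat e_{it}:=\sqrt T\,y_{it}-\hat\lambda_i'\hat F_t .$$

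Let $\bar F$ and $\hat\Gamma^F$ be the sample mean and covariance of the factors, and put
$$f_t:=(\hat\Gamma^F)^{-1/2}(F_t-\bar F),\qquad \ell_i:=(\hat\Gamma^F)^{1/2}\lambda_i,\qquad V:=T^{-1/2}(f_1\cdots f_T)'.$$
Then $V'V=I_r$. Write $P:=VV'$, $P^\perp:=I_T-P$, and $\hat P:=\hat V\hat V'$. The coefficient in the regression of $\hat F_t$ on $f_t$ is $\hat H:=\hat V'V$. We measure the estimation error by
$$\mathcal D:=\|\hat P-P\|=\|\hat V-V\hat H'\|\in[0,1].$$
Thus $\mathcal D\to_P0$ is consistency for the factor space. At the other extreme, $\mathcal D\to_P1$ means that some combination of the estimated factors is asymptotically uncorrelated with all the true ones.

It is convenient to drop the cross-product term from $s_i^2$. Define $\bar s_i^2:=\|\ell_i\|^2+T^{-1}\|Me_i\|^2$ and
$$\beta_i:=\frac{\ell_i}{\bar s_i},\qquad w_i:=\|\beta_i\|^2,\qquad u_i:=\frac{Me_i}{\|Me_i\|},\qquad z_i:=\sqrt{1-w_i}\;u_i. \tag{3}$$
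Here $w_i\in[0,1]$ is the share of the common component in $\bar s_i^2$.

The vector $\bar y_i:=V\beta_i+z_i$ is a positive multiple of $y_i$, and $\|\bar y_i\|^2=1+\xi_i$ with $\xi_i:=2\beta_i'V'z_i$. Therefore
$$\|y_i-\bar y_i\|\le|\xi_i|\le2\sqrt{w_i}\,\|V'z_i\|,\qquad \|y_i-u_i\|\le4\sqrt{w_i}, \tag{4}$$
$$\|V'y_i-\beta_i\|\le3\|V'z_i\|,\qquad \|P^\perp y_i-z_i\|\le3\|V'z_i\|. \tag{5}$$
We collect these vectors in $B:=(\beta_1\cdots\beta_n)'$, $Z:=(z_1\cdots z_n)$, and $U:=(u_1\cdots u_n)$.

## 3 Assumptions

In what follows $K\ge2$ is a fixed integer.

**Assumption 1 (common component).**

(a) $\|\lambda_i\|\le K$ for all $i$, and $n^{-1}\sum_i\lambda_i\lambda_i'\to\Sigma_\Lambda$, which is positive definite.

(b) $\{F_t\}$ is stationary and ergodic, has covariance $I_r$ and finite fourth moments, and is independent of $\{e_{it}\}$.

By part (b), almost surely, $\hat\Gamma^F\to I_r$, $T^{-1}\sum_t\|f_t\|^4=O(1)$, and $\max_t\|f_t\|=o(T^{1/4})$. Unless otherwise stated, probabilities and expectations are conditional on the factors. Our results hold for almost every factor path, and hence also unconditionally.

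**Assumption 2 (idiosyncratic component).**

(a) There is a graph on $\{1,\dots,n\}$, with all degrees smaller than $K$, such that any two disjoint groups of vectors $e_i$ not joined by an edge are independent.

(b) $\|\mathbb E[u_iu_i']\|\le K/T$ for all $i$.

(c) $\mathbb E[u_i\mid\|Me_i\|]=0$ for all $i$.

Since $\|u_i\|=1$, none of these conditions involves a moment of $e_{it}$. Part (a) allows for clustered or banded cross-sectional dependence of any form. It neither implies nor is implied by the usual summability of covariances.

Part (b) replaces a bounded spectral density, and part (c) replaces a zero mean. Both hold if $e_i$ is exchangeable over time, and for well-conditioned linear filters of symmetric innovations. Part (b), which is all that consistency needs besides (a), also holds for moving averages of skewed innovations (see Appendix A).

To obtain necessary as well as sufficient conditions we use the following special case.

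**Assumption 3 (power tails).**

(a) The $e_{it}$ are i.i.d. with a continuous distribution. For some $\alpha\in(0,2)$ and $p\in[0,1]$, as $x\to\infty$,
$$x^\alpha\mathrm P(e_{it}>x)\to p,\qquad x^\alpha\mathrm P(e_{it}<-x)\to1-p .$$

(b) If $\alpha>1/2$, then $\mathbb E\|F_t\|^{\alpha/(2\alpha-1)}<\infty$ (unconditionally).

Part (a) covers stable, Student, and Pareto laws with infinite variance. Series-specific scales can be absorbed into the loadings, because the estimator does not depend on the units of any series. Part (b) follows from Assumption 1 when $\alpha\ge4/7$. It gives $\max_t\|f_t\|=o(T^{2-1/\alpha})$ almost surely.

For $\alpha\in(0,2)$ we write
$$\nu:=\theta_\alpha\,nT^{1-2/\alpha},\qquad \theta_\alpha:=\frac{\Gamma(1+2/\alpha)}{\Gamma(1-\alpha/2)^{2/\alpha}} . \tag{6}$$

## 4 Consistent estimation of the factor space - part 1

Define the effective cross-sectional dimension $N$ by
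$$\mathbf N:=\sum_{i=1}^n\mathbb E[\beta_i\beta_i'],\qquad N:=\mu_r(\mathbf N).$$
With one factor, $N=\sum_i\mathbb Ew_i$. Define also the unfeasible WLS estimator
$$f_t^{\rm WLS}:=\Big(\sum_i\frac{\ell_i\ell_i'}{\bar s_i^2}\Big)^{-1}\sum_i\frac{\ell_i[Mx_i]_t}{\bar s_i^2}=f_t+\sqrt T(B'B)^{-1}\sum_i\beta_iz_{it}. \tag{7}$$
The first result holds in the approximate factor model (see Appendix B.1 for a proof).

**Proposition 1.** *Under Assumptions 1, 2(a), and 2(b):*

*(a) if $N/b\to\infty$, then $\mathcal D=O_P(\sqrt{b/N})$;*

*(b) if $N/b\to\infty$ and Assumption 2(c) holds, then*
$$\mathcal D=O_P\Big(\frac1{\sqrt N}+\frac bN\Big),\qquad \frac1T\sum_t\|\hat F_t-\hat Hf_t^{\rm WLS}\|^2=O_P\Big(\frac{b^2}{N^2}\Big);$$

*(c) if $\sup_{i,t}\mathbb E|e_{it}|^q<\infty$ for some $q\in(1,2]$, then $N\ge cnT^{1-2/q}$, and $N/b\to\infty$ whenever $n\gg T^{2/q-1}$.*

With bounded variances, $N\asymp n$. Since $b\le d+C\log n$, part (b) then gives the rate $\min(\sqrt n,T)$ of Barigozzi (2022, Proposition 5), with two moments instead of four. The same rate holds if only some of the series have bounded variances, provided the factors are pervasive among them. The others may have arbitrarily heavy tails and need not be identified by the user.

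By part (c), a panel with $n\asymp T$ requires only $1+\epsilon$ moments. Remark 1 below shows that this exponent cannot be lowered below one under serial dependence.

## 5 Consistent estimation of the factor space - part 2

We now turn to Assumption 3, under which $\mathbf N/\nu\to\Sigma_\Lambda$. Let $\mathcal D^{\rm raw}$ be the error of PCA applied to data that are centered but not standardized. The next result locates the boundary of consistency (see Appendix B.2 for a proof).

**Proposition 2.** *Under Assumptions 1 and 3, $\mathcal D^{\rm raw}\to_P1$ along every sequence $n,T\to\infty$. For the standardized data the following hold.*

*(a) Let $1<\alpha<2$. Then $\mathcal D\to_P0$ if and only if $n\gg T^{2/\alpha-1}$.*

*(b) Let $\alpha=1$. Then $\mathcal D\to_P0$ if $n\gg T\log T$, and $\mathcal D\to_P1$ if $n\ll T\log T$.*

*(c) Let $\alpha<1$, and suppose that $\alpha>1/2$ or that $e_{it}$ is symmetric. Define*
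$$n^*:=\frac{2-\alpha}{\theta_\alpha^2\,\mu_r(\Sigma_\Lambda)^2}\;T^{4/\alpha-3}\log T .$$
*Then $\mathcal D\to_P0$ if $\liminf n/n^*>1$, and $\mathcal D\to_P1$ if $\limsup n/n^*<1$.*

*(d) Let $\alpha\le1/2$ and $p\ne1/2$. Suppose that $n^{-1}\sum_i\lambda_i\to\bar\lambda\ne0$ and that $F_t$ has support $\mathbb R^r$. Then $\mathcal D\to_P1$ along every sequence $n,T\to\infty$.*

To explain the result, write
$$S=\kappa M+V\mathbf NV'+R. \tag{8}$$
The first term does not affect the eigenvectors. The second is the signal and has size $\nu$. Since $s_i^2$ is of order $T^{2/\alpha-1}$, a longer sample weakens the signal in each standardized series. For $\alpha>1$ this is the only obstacle.

For $\alpha\le1$ a second obstacle binds. Each standardized series is concentrated on a few dates, and at some dates unusually many series have their outliers by chance. If $d\gg\log T$, these coincidences create spurious eigenvalues at distance
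$$\Delta:=\sqrt{(2-\alpha)\,d\log T}$$
from $\kappa$. The threshold $n^*$ equates $\nu\mu_r(\Sigma_\Lambda)$ with $\Delta$. The spurious eigenvectors are nearly orthogonal to the factors, which is why the error jumps from one to zero. A similar dominance of the diagonal is known for random Laplacian matrices (Bandeira, 2018).

The third obstacle is a bias. With skewed errors, $\mathbb ER$ contains a nearly diagonal term that is linear in $f_t$ and has size $\nu T^{1/\alpha-2}$. It reaches the size of the signal at $\alpha=1/2$, and adding series does not reduce it relative to the signal.

**Remark 1.** Part (c) needs the absence of serial correlation. Let $r=1$, let $F_t$ be i.i.d. Gaussian, and let $e_{it}=\eta_{it}+\phi\eta_{i,t-1}$ with $\eta_{i0}=0$ and $0<\phi<1$. Suppose the $\eta_{it}$ are symmetric and satisfy Assumption 3(a) with $\alpha<1$. Then PCA is inconsistent for every growth rate of $n$.

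Indeed, the sample autocorrelations $\sum_tu_{it}u_{i,t+1}$ tend in probability to $\varrho:=\phi/(1+\phi^2)$ (Davis and Resnick, 1985). Let $A\succeq0$ be tridiagonal, with ones on the diagonal and $1/2$ next to it. Then
$$\|UU'\|\ge T^{-1}\mathrm{tr}(UU'A)=d\,(1+\varrho+o_P(1)).$$
Averaging also over the factors gives $\mathbb E\|U'V\|^2=\kappa$. By (4) and Lemma 3, $\|Y-U\|^2=O_P(\nu)=o_P(d)$. Markov's inequality now shows that, with probability bounded away from zero,
$$1-\mathcal D^2\le\frac{\|Y'V\|^2}{\|Y\|^2}\le\frac{1+\varrho/2}{1+\varrho}.$$

## 6 Asymptotic normality

Our distributional results concern a typical date. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the data. If the factors and the idiosyncratic components are i.i.d. over time, then by symmetry $\tau$ can be replaced by any fixed date. Define
$$\hat D:=\hat L-\kappa I_r,\qquad \hat\Pi_t:=\hat D^{-1}\Big(\sum_i\hat\lambda_i\hat\lambda_i'\hat e_{it}^2\Big)\hat D^{-1}. \tag{9}$$
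Apart from the subtraction of $\kappa$, this is the covariance estimator of Bai (2003), computed from the standardized data. It does not use $\alpha$.

**Theorem 1.** *Let Assumption 1 and one of the following hold:*

*(A) Assumption 3 holds with $\alpha>1/2$, and $T+T^{4/\alpha-3}\log T\ll n\ll T^{1+2/\alpha}$;*

*(B) $e_i=\Psi_i\eta_i$, where the deterministic $T\times T$ matrices $\Psi_i$ have singular values in $[1/K,K]$, the $\eta_{it}$ are symmetric and satisfy Assumption 3(a) with $\alpha>1$, and $T\ll n\ll T^{3-2/\alpha}$.*

*Then*
$$(\hat F_\tau-\hat Hf_\tau)'\,\hat\Pi_\tau^{-1}(\hat F_\tau-\hat Hf_\tau)\to_d\chi^2_r .$$
*Under (A) with $\alpha>1$, moreover, $\sqrt\nu\,(\hat H^{-1}\hat F_\tau-f_\tau)\to_d\mathcal N(0,\Sigma_\Lambda^{-1})$.*

**Proof.** In both cases the eigenvalues of $\mathbf N$ are of order $\nu$, by Lemma 3. Let $\omega^2:=\nu+d$ and $g_{it}:=(V'y_i)[P^\perp y_i]_t$, so that row $t$ of $P^\perp SV$ is $\sum_ig_{it}'$.

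We first show that $\|R\|=o_P(\nu)$, and that there are zero-mean vectors $h_{it}$, independent across $i$, such that
$$\sum_{i,t}\|g_{it}-h_{it}\|^2+\sum_t\Big\|\sum_i(g_{it}-h_{it})\Big\|^2=o_P(\omega^2), \tag{10}$$
$$\sum_{i,t}\mathbb E\|h_{it}\|^2=O(\omega^2),\qquad \sum_{i,t}\mathbb E\|h_{it}\|^4=O(\omega^4/n), \tag{11}$$
$$\Omega_t:=\sum_i\mathbb E[h_{it}h_{it}']\succeq c\,\frac{\omega^2}T I_r\quad\text{for all but }o(T)\text{ dates}. \tag{12}$$

*Case (A).* The lower bound on $n$ gives $\nu\gg\log T$ and $\nu^2\gg d\log T$. Hence $\|R\|=o_P(\nu)$ by Lemma 5(iii).

Take $h_{it}:=g_{it}-\mathbb Eg_{it}$. By Lemma 5(ii), the left side of (10) is at most $C(\nu/T+dT^{-1/\alpha})^2$. This is $o(\omega^2)$ by the upper bound on $n$.

For $k=2,4$, (5) gives $\sum_t\|g_{it}\|^k\le(\sqrt{w_i}+3\|V'u_i\|)^k$. By Lemmas 3 and 4, the expectation is at most $C(\omega^2/n)^{k/2}$. This proves (11).

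To prove (12), we may replace $h_{it}$ by any $h^*_{it}$ with $\sum_{i,t}\mathbb E\|h_{it}-h^*_{it}\|^2=o(\omega^2)$. This follows from Markov's inequality over dates and the triangle inequality. Take $h^*_{it}:=(\beta_i+V'z_i)z_{it}$. By (4) and (5),
$$\sum_t\|g_{it}-h^*_{it}\|^2\le C(w_i+\|V'u_i\|^2)\|V'u_i\|^2 .$$
By Lemma 4 the expectations sum to $O(\omega^2/T)$, so the replacement is allowed.

If $\alpha>1$, then $d=o(\nu)$, and we may further replace $h_{it}^*$ by $\beta_iz_{it}$. By exchangeability and Lemma 3,
$$T\sum_i\mathbb E[\beta_i\beta_i'z_{it}^2]=\sum_i\mathbb E[\beta_i\beta_i'(1-w_i)]=\nu(\Sigma_\Lambda+o(1)).$$
This proves (12), and also $T\Omega_\tau/\nu\to_P\Sigma_\Lambda$.

If $\alpha\le1$, then $\omega^2\asymp d$. Fix a unit vector $a\in\mathbb R^r$, and condition on the order statistics of $e_i$ and on $z_{it}$. The other entries of $z_i$ are then a uniform permutation, so the conditional variance of $a'V'z_i$ is
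$$\frac1{T-2}\Big(1-\frac{(a'f_t)^2}{T-1}\Big)\Big(\|z_i\|^2-\frac{T}{T-1}z_{it}^2\Big).$$
Multiply by $z_{it}^2$ and take expectations. By Lemma 3, uniformly in $i$, $t$, and $a$,
$$\mathbb E(a'h^*_{it})^2\ge T^{-2}\Big(1-\mathbb E\sum_su_{is}^4-o(1)\Big)=T^{-2}\big(\alpha/2-o(1)\big).$$
Summing over $i$ proves (12).

*Case (B).* Assumption 2 holds by Lemma 1, and the bounds on $n$ give $b^2=o(\nu)$. Lemma 2 and (B.1) yield $\|R\|=o_P(\nu)$.

Take $h_{it}:=\beta_iz_{it}$. The first sum in (10) is $O_P(d)$ by (5), and the second is $O_P(bd)$ by Lemma 2(ii). Since $\sum_t\|h_{it}\|^k\le w_i^{k/2}$, Lemma 3 gives (11).

Finally, $T\bar s_i^2\le C(T+\|\eta_i\|^2)$, and symmetry gives
$$\mathbb E\big[[Me_i]_t^2\,\big|\,\|\eta_i\|\big]=\|\Psi_i'M\iota_t\|^2\,\|\eta_i\|^2/T .$$
Hence, for every unit vector $a$,
$$a'\Omega_ta\ge c\sum_i(a'\ell_i)^2\,\mathbb E\frac{\|\eta_i\|^2}{(T+\|\eta_i\|^2)^2}\ge cnT^{-2/\alpha},$$
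which is (12).

*Conclusion.* By (11) and Markov's inequality, all but $o(T)$ dates satisfy $\sum_i\mathbb E\|h_{it}\|^4\le d^{-1/2}(\omega^2/T)^2$. Since $d\to\infty$, this and (12) allow us to apply Lyapunov's CLT and Chebyshev's inequality:
$$\Omega_\tau^{-1/2}\sum_ih_{i\tau}\to_d\mathcal N(0,I_r),\qquad \Omega_\tau^{-1/2}\Big(\sum_ih_{i\tau}h_{i\tau}'\Big)\Omega_\tau^{-1/2}\to_PI_r. \tag{13}$$

If a sum of nonnegative terms over dates is $o_P(\omega^2)$, then its $\tau$th term is $o_P(\omega^2/T)$. Also, $\|P^\perp SV\|=O_P(\omega)$ by (10) and (11). Lemma 7 and (10) therefore give $\hat H\hat H'\to_PI_r$ and
$$\hat H^{-1}\hat D(\hat F_\tau-\hat Hf_\tau)=\sqrt T\sum_ih_{i\tau}+o_P(\omega). \tag{14}$$

Since $\hat\lambda_i-\hat HV'y_i=(P^\perp\hat V)'y_i$, we have
$$\sum_{i,t}\|T^{-1/2}\hat\lambda_i\hat e_{it}-\hat Hg_{it}\|^2\le2\|Y'P^\perp\hat V\|_F^2+2\mathcal D^2\|Y'V\|_F^2\le4r\mathcal D^2\|S\|=o_P(\omega^2).$$
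Together with (10), (12), and (13), this yields
$$\sum_i\hat\lambda_i\hat\lambda_i'\hat e_{i\tau}^2=T\hat H\Omega_\tau^{1/2}(I_r+o_P(1))\Omega_\tau^{1/2}\hat H'.$$
The first claim follows from this display, (13), and (14). The second follows from (13) and (14), because both $\hat H^{-1}\hat D\hat H/\nu$ and $T\Omega_\tau/\nu$ tend in probability to $\Sigma_\Lambda$. $\Box$

The upper bound in (A) is $\sqrt\nu/T\to0$, which is the classical rate condition with the effective dimension in place of $n$. The upper bound in (B) approaches the classical one as $\alpha\to2$. The lower bound $n\gg T$ has no classical counterpart. It ensures that, at a typical date, many series have one of their largest observations, so that none of them dominates.

## 7 The case of comparable dimensions

When $n\asymp T$, only a bounded number of series have such an observation at a typical date, and normality fails.

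Let $(J_k)$ be the points, in decreasing order of absolute value, of a Poisson process on $\mathbb R\setminus\{0\}$ that has mean $px^{-\alpha}$ on $(x,\infty)$ and $(1-p)x^{-\alpha}$ on $(-\infty,-x)$. Let $\zeta:=\sum_kJ_k^2$ and $\varphi(x):=e^{\mathrm ix}-1-\mathrm ix$.

**Theorem 2.** *Let Assumptions 1 and 3 hold with $\alpha>1$, and let $n/T\to\gamma\in(0,\infty)$. Suppose that the empirical distribution of the loadings converges to the law of a vector $\lambda$, taken independent of $(J_k)$. Then*
$$\sqrt\nu\,(\hat H^{-1}\hat F_\tau-f_\tau)\to_d\Sigma_\Lambda^{-1}\mathcal Z_\gamma,\qquad \log\mathbb Ee^{\mathrm ia'\mathcal Z_\gamma}=\gamma\,\mathbb E\sum_k\varphi\Big(\frac{a'\lambda\,J_k}{\sqrt{\gamma\theta_\alpha}\,\zeta}\Big).$$
*The vector $\mathcal Z_\gamma$ has mean zero, covariance $\Sigma_\Lambda$, and moments of all orders. For $a\neq0$, the excess kurtosis of $a'\mathcal Z_\gamma$ is*
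$$\frac1\gamma\cdot\frac{\mathbb E(a'\lambda)^4}{\{\mathbb E(a'\lambda)^2\}^2}\cdot\frac{(2-\alpha)\,\Gamma(1+4/\alpha)}{12\,\Gamma(1+2/\alpha)^2}>0. \tag{15}$$

**Proof.** Here $b=O(\log T)$, while $\nu$ grows like a power of $T$. Let $h_{it}:=\sqrt{T/\nu}\,\beta_iz_{it}$. By Proposition 1(b), (7), (B.1), and Lemma 3, it suffices to show that $\sum_ih_{i\tau}\to_d\mathcal Z_\gamma$.

For fixed $t$, the $h_{it}$ are independent and have mean zero, and their law does not depend on $t$. Thus
$$\mathbb Ee^{\mathrm ia'h_{it}}=1+\frac1T\,\mathbb E\sum_s\varphi(a'h_{is}).$$
The sum is bounded in absolute value by $CT^{2/\alpha-1}w_i$, which is uniformly integrable by Lemma 3(i). The map $(x_s)\mapsto\sum_s\varphi(x_s)$ is continuous on $\ell^2$. Lemma 3(ii) therefore gives, uniformly in $i$,
$$\mathbb E\sum_s\varphi(a'h_{is})=\mathbb E\sum_k\varphi\Big(\frac{a'\lambda_iJ_k}{\sqrt{\gamma\theta_\alpha}\,\zeta}\Big)+o(1).$$
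Taking the product over $i$ proves the convergence.

For $m\ge2$, the $m$th cumulant of $a'\mathcal Z_\gamma$ is
$$\gamma(\gamma\theta_\alpha)^{-m/2}\,\mathbb E(a'\lambda)^m\,\mathbb E\Big[\zeta^{-m}\sum_kJ_k^m\Big].$$
It is finite because $\sum_k|J_k|^m\le\zeta^{m/2}$ and $\zeta$ has negative moments of all orders. The cases $m=2,4$ are evaluated in (C.1). $\Box$

## 8 Implications for inference

Theorem 1 says that the coverage of the confidence ellipsoids based on (9), averaged over dates, tends to the nominal level. The target is the centered factor. For the additional effect of $\bar F$, see Barigozzi (2022, Section 9).

If $\alpha>1$, then $\kappa/\nu\to0$ and the correction in (9) is immaterial. Under the conditions of Theorem 1, the usual regions are thus valid without any change. If $\alpha<1$, then $\kappa/\nu\to\infty$. The estimated loadings are then dominated by noise, although the factors are consistently estimated, and the uncorrected regions have coverage tending to zero. Subtracting $\kappa$ from the eigenvalues repairs this. For Cauchy errors, the corrected regions are valid when $T\log T\ll n\ll T^3$.

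The equivalence between PCA and unfeasible OLS is lost, to the advantage of PCA. For $1<\alpha<2$ and zero-mean errors, OLS on the true loadings has an error of order $n^{1/\alpha-1}$ and a stable limit with infinite variance. Under (A), the error of standardized PCA is smaller by a factor of order $(n/T)^{1/\alpha-1/2}$. When $n\asymp T$ the rates agree, but the limit for PCA has all its moments. With $n=T$, one factor, equal loadings, and $\alpha=3/2$, the excess kurtosis (15) is about $0.12$.

We have not determined the constant in the threshold at $\alpha=1$, or the limit law when $n/T\to0$. Theorems 1 and 2 also assume independence across series. Under cross-sectional dependence we prove only the rate and the expansion of Proposition 1.

# Supplementary material

## A Primitive conditions for serial dependence

**Lemma 1.** *Assumption 2(b) holds, with a suitable constant, in each of the following cases:*

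*(i) $e_i$ is exchangeable;*

*(ii) $e_i=\Psi\eta$, where the $T\times T$ matrix $\Psi$ has singular values in $[1/K,K]$ and $\eta$ has i.i.d. continuous symmetric entries;*

*(iii) $e_{it}=\sum_{k=0}^m\psi_k\eta_{t-k}$, where $m\le K$, the $\eta_t$ are i.i.d. and continuous, and $|\sum_k\psi_kz^k|\in[1/K,K]$ for $|z|=1$.*

*Assumption 2(c) holds in cases (i) and (ii), and in case (iii) if $\eta_t$ is symmetric.*

Case (ii) includes causal invertible ARMA processes started at zero.

**Proof.** In case (i), condition on $\|Me_i\|$. The vector $u_i$ is exchangeable, sums to zero, and has unit norm. So it has mean zero and second moment $M/(T-1)$. In the symmetric cases, Assumption 2(c) follows from $e_i\overset d=-e_i$.

In cases (ii) and (iii), write $Me_i=A\eta$ with $A=M\Psi$, where $\Psi$ is $T\times(T+m)$ and $m=0$ in case (ii). In case (iii), $A\mathbf 1=0$, so we may replace $\eta$ by its centered version. In both cases $\mathbb E[\eta\eta'/\|\eta\|^2]\preceq2I/T$.

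The nonzero singular values of $A$ lie in $[1/K,K]$, and its kernel has dimension $m+1$. Let $Q$ be the projection on this kernel. By Markov's inequality, $\|Q\eta\|^2\le\|\eta\|^2/2$ outside an event of probability at most $4(m+1)/T$. In that case $\|A\eta\|^2\ge\|\eta\|^2/(2K^2)$. Hence $\mathbb E(a'u_i)^2\le4(K^4+m+1)/T$ for every unit vector $a$. $\Box$

## B Proofs of main Propositions

Write $G:=Y-VB'$. Under Assumption 2(a), zero-mean matrices $A_i$ that are functions of $e_i$ satisfy $\mathbb E\|\sum_iA_i\|_F^2\le K\sum_i\mathbb E\|A_i\|_F^2$. Since $\|\beta_i\|\le1$, it follows that
$$\mathbb E\|\mathbf N^{-1/2}B'B\,\mathbf N^{-1/2}-I_r\|_F^2\le Kr/N. \tag{B.1}$$

### B.1 Proof of Proposition 1

For part (a), $b\ge1/2$, so $N\to\infty$. By (B.1), Lemma 2(i), and Weyl's inequality for singular values, $\hat L_{rr}\ge N/4$ with probability tending to one. The matrix $\hat W:=Y'\hat V\hat L^{-1/2}$ has orthonormal columns, and $\hat V=Y\hat W\hat L^{-1/2}$. Hence
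$$\mathcal D=\|P^\perp G\hat W\hat L^{-1/2}\|=O_P(\sqrt{b/N}).$$

For part (b), let $Q:=I_n-B(B'B)^{-1}B'$. Since $YQ=GQ$,
$$\hat V=\{V+GB(B'B)^{-1}\}B'\hat W\hat L^{-1/2}+GQG'\hat V\hat L^{-1}.$$
The last term is $O_P(b/N)$. Since $B'=V'Y-V'G$, we have $B'\hat W\hat L^{-1/2}=\hat H'+O_P(\sqrt{b/N})$. Also, $\|GB(B'B)^{-1}\|=O_P(\sqrt{b/N})$. Multiplying by $P^\perp$ and using Lemma 2(ii), we obtain
$$\hat V-V\hat H'=ZB(B'B)^{-1}\hat H'+O_P(b/N).$$
By (7), this is the second claim. The first follows from (B.1) and $\mathbb E\|ZB\mathbf N^{-1/2}\|_F^2\le Kr$.

For part (c), $\|Me_i\|^q\le\sum_t|e_{it}|^q$. Thus $\bar s_i^2\le CT^{2/q-1}$ with probability at least $1/2$, and $N\ge cnT^{1-2/q}$. In particular $N/d\to\infty$, and $N\to\infty$ under the stated condition. If $n\le T^{1/q}$, then $b-d$ is bounded. Otherwise $N\ge cT^{1-1/q}\gg\log T$. $\Box$

### B.2 Proof of Proposition 2

*Unstandardized data.* Let $X$ and $E$ have columns $x_i$ and $e_i$. We have $\|E\|_F=O_P((nT)^{1/\alpha})$. Given the order statistics of each series, $\|V'E\|_F^2$ has mean $r\|ME\|_F^2/(T-1)$. The centered common component has norm $O(\sqrt{nT})$. Hence $\|V'X\|=o_P((nT)^{1/\alpha})$.

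On the other hand, $\|ME\|\ge\max_{i,j}|e_{i,2j}-e_{i,2j-1}|/\sqrt2$, so $(nT)^{1/\alpha}/\|MX\|=O_P(1)$. The first left singular vector $v$ of $MX$ therefore satisfies $\|V'v\|\le\|V'X\|/\|MX\|\to_P0$. This gives $\mathcal D^{\rm raw}\to_P1$.

*Two bounds.* Let $\hat v$ be the first column of $\hat V$, so that $\mathcal D^2\ge1-\|V'\hat v\|^2$. Since $\hat L_{11}\ge1$, (5) gives
$$\|V'\hat v\|^2\le\|V'Y\|_F^2=O_P(\nu+d). \tag{B.2}$$
If $\hat D_{11}>0$, the eigenvector equation and Lemma 5(ii) give
$$\|V'\hat v\|\le\frac{\|(S-\kappa M)V\|}{\hat D_{11}}=\frac{O_P(\nu+\|\delta\|+\sqrt{\nu+d})}{\hat D_{11}}, \tag{B.3}$$
where $\delta$ is defined in Lemma 5. We pass to subsequences whenever convenient.

*Part (a).* If $\nu\to\infty$, then $N/b\to\infty$, by the last argument of Section B.1 with $\alpha$ in place of $q$. Proposition 1 applies.

Otherwise, take a subsequence with $\nu\to\nu_0<\infty$. Along it, $d\to0$ and $b=O(1)$. If $\nu_0=0$, use (B.2). If $\nu_0>0$, Lemma 2 gives $\|S\|=O_P(1)$ and $P^\perp SV=ZB+o_P(1)$. Now
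$$\|ZB\|_F^2=\sum_iw_i(1-w_i)+2\sum_{i<j}\beta_i'\beta_j\,z_i'z_j .$$
By Lemma 3, the first sum tends in probability to $\nu_0\,\mathrm{tr}\,\Sigma_\Lambda$. The second has uncorrelated zero-mean terms and variance $O(\nu^2/T)$. Since $(I_T-\hat P)S\hat P=0$, we have $\|P^\perp SV\|\le2\|S\|\mathcal D$. So $\mathcal D$ does not tend to zero in probability.

*Narrow panels when $\alpha\le1$.* Here $\nu=O(d)$ and $\|\delta\|=O(dT^{-1/\alpha})$. If $d\to0$, (B.2) gives $\mathcal D\to_P1$. Suppose now that $d\ge c$. By (4), with $S^e:=UU'$,
$$\hat L_{11}^{1/2}\ge\max_t(S^e_{tt})^{1/2}-O_P(\sqrt\nu). \tag{B.4}$$

If $\alpha=1$ and $d=o(\log T)$, then Lemma 6(iii) and (B.4) give $\hat D_{11}/d\to_P\infty$, while the numerator in (B.3) is $O_P(d)$.

If $\alpha<1$ and $d=O(\log T)$, then $\nu$ decays like a power of $T$. Lemma 6(ii) and (B.4) give $\hat D_{11}/\sqrt d\to_P\infty$, while the numerator in (B.3) is $O_P(\sqrt d)$.

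In both cases $\mathcal D\to_P1$.

*Part (b).* The negative statement has just been proved. If $d\gg\log T$, then $\nu\asymp d$ and Lemma 5(iii) gives $\|R\|=o_P(\nu)$. Lemma 7 applies.

*Wide panels when $\alpha<1$.* It remains to prove parts (c) and (d) when $d\gg\log T$. Apply (T2) to the centered matrices $y_iy_i'-u_iu_i'$. By (4), their variance parameter is $O(\nu)=o(d)$. Hence
$$R=\mathbb ER+(S^e-\kappa M)+o_P(\Delta). \tag{B.5}$$

*Part (c).* We have $N/\Delta=(1+o(1))\sqrt{n/n^*}$. By Lemma 5, $\|\mathbb ER\|=o(\nu)$ and $\|RV\|=o_P(\nu+\Delta)$.

If $\liminf n/n^*>1$, then (B.5) and Lemma 6(i) give $\|R\|\le(1-\epsilon)N$ with probability tending to one, for some $\epsilon>0$. Lemma 7 gives $\mathcal D\to_P0$.

If $\limsup n/n^*<1$, then eventually $N\le(1-\epsilon)\Delta$. Let $v_1:=Va$, where $a$ is a unit eigenvector of $\mathbf N$ with eigenvalue $N$. Let $v_2:=M\iota_{t^*}$, where $t^*$ maximizes $S^e_{tt}$. Then $\|v_2-\iota_{t^*}\|\to0$ and $\|Pv_2\|\to0$. By (B.5) and Lemma 6(i),
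$$(S-\kappa M)v_1=Nv_1+o_P(\Delta),\qquad (S-\kappa M)v_2=\Delta v_2+o_P(\Delta).$$
Expand $v_1$ and $v_2$ in the eigenvectors of $S$. On the event $\hat D_{rr}\ge(N+\Delta)/2$, the first relation gives $\|\hat Pv_1\|=o_P(1)$. On its complement, the second gives $\|v_2-\hat Pv_2\|=o_P(1)$. Either way, $\|\hat P-P\|=1-o_P(1)$.

*Part (d).* By Lemmas 3 and 5,
$$\delta=2dT^{-1/\alpha}\Big\{(2p-1)\,\mathbb E\Big[\zeta^{-2}\sum_k|J_k|^3\Big]\bar\lambda+o(1)\Big\}.$$
So $\delta/\|\delta\|$ converges, and $\nu=O(\|\delta\|)$ because $\alpha\le1/2$.

Fix an integer $m\ge1$. By ergodicity and the support condition, at least $cT$ dates satisfy $-\delta'f_t\ge m\|\delta\|$. By (8), (B.5), and Lemma 5(i), uniformly in $t$,
$$[S-\kappa M]_{tt}\ge-(1-2/T)\,\delta'f_t+S^e_{tt}-d-C\nu/T-o_P(\Delta).$$
Maximize over those dates and use Lemma 6(i). This gives $\hat D_{11}\ge(m\|\delta\|+\Delta)/2$ with probability tending to one. The numerator in (B.3) is $O_P(\|\delta\|+\sqrt d)$, and $m$ is arbitrary. Hence $\mathcal D\to_P1$. $\Box$

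## C Auxiliary results

We use five published inequalities. In the first three, the $A_i$ are independent symmetric $T\times T$ random matrices.

**(T1)** (Tropp, 2012.) If $0\preceq A_i\preceq I_T$ and $\|\sum_i\mathbb EA_i\|\le m\le x$, then $\mathrm P(\|\sum_iA_i\|\ge x)\le T(\mathrm em/x)^x$.

**(T2)** (Tropp, 2012.) If $\mathbb EA_i=0$, $\|A_i\|\le2$, and $\sigma^2:=\|\sum_i\mathbb EA_i^2\|$, then $\mathbb E\|\sum_iA_i\|\le C(\sigma\sqrt{\log T}+\log T)$.

**(T3)** (Brailovskaya and van Handel, 2024.) In the setting of (T2), let $v^2:=\sup_{\|Q\|_F=1}\sum_i\mathbb E\{\mathrm{tr}(QA_i)\}^2$. Then
$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\sigma+C\big\{(v\sigma)^{1/2}(\log T)^{3/4}+(\sigma\log T)^{2/3}+\log T\big\}.$$

**(T4)** (Kolmogorov; see Stout, 1974, Theorem 5.2.2.) Consider a sum of independent zero-mean variables bounded by one, with total variance $\sigma^2$. For every $\epsilon>0$ there is $x_0$, depending only on $\epsilon$, such that for $x_0\le x\le\sigma/x_0$ the sum exceeds $x\sigma$ with probability at least $\exp\{-(1+\epsilon)x^2/2\}$.

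**(T5)** (Joag-Dev and Proschan, 1983.) A sum of independent, uniformly permuted vectors has negatively associated coordinates. In particular, the probability that a given set of its coordinates are all at most $x$ does not exceed the product of the marginal probabilities.

**Lemma 2.** *Under Assumptions 1, 2(a), and 2(b):*

*(i) $\|V'Z\|_F^2=O_P(d)$ and $\|G\|^2=O_P(b)$;*

*(ii) if Assumption 2(c) also holds, then both $P^\perp GB$ and $P^\perp SV$ equal $ZB+O_P(\sqrt{bd})$.*

**Proof.** The first claim follows from $\mathbb E[z_iz_i']\preceq(K/T)I_T$.

Color the graph with $K$ colors, so that the series of one color are independent. We have $b\ge\max(d,1/2)$, and hence $b/d\ge(2+T/n)/4$. Apply (T1) to $z_iz_i'$ within each color, with $m=Kd$ and $x=4\mathrm eKb$. The probability is at most $T(2+T/n)^{-x}\le T^{-1}$. Thus $\|Z\|^2=O_P(b)$. By (4), the matrix $\Xi:=G-Z$ satisfies $\|\Xi\|_F\le2\|V'Z\|_F$. This proves (i).

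For (ii), $\Xi=Y\,\mathrm{diag}(1-\|\bar y_i\|)$ and $P^\perp Y=P^\perp G$. Therefore
$$\|P^\perp\Xi B\|\le\|G\|\Big(\sum_i\xi_i^2\Big)^{1/2}=O_P(\sqrt{bd}).$$
Assumption 2(c) gives $\mathbb E[z_i\beta_i']=0$, so $\mathbb E\|V'ZB\|_F^2\le Cd$. The first claim follows from $P^\perp GB=ZB-PZB+P^\perp\Xi B$. The second follows from $P^\perp SV=P^\perp G(B+G'V)$ and $\|G'V\|\le3\|V'Z\|_F$. $\Box$

**Lemma 3.** *Let Assumption 1 hold and let $e_i=\Psi_i\eta_i$, where the $\eta_{it}$ satisfy Assumption 3(a) and $\Psi_i$ has singular values in $[1/K,K]$.*

*(i) For every $k>0$, $\sup_i\mathbb E(T^{2/\alpha-1}w_i)^k=O(1)$. All eigenvalues of $\mathbf N$ are of order $\nu$.*

*(ii) Let $\Psi_i=I_T$. After reordering its entries, $T^{-1/\alpha}Me_i\to_d(J_k)$ in $\ell^2$. Uniformly in $i$,*
$$T^{1/\alpha-1/2}\beta_i=\lambda_i/\|T^{-1/\alpha}Me_i\|+o_P(1).$$
*Moreover, $\mathbf N/\nu\to\Sigma_\Lambda$ and $\mathbb E\sum_tu_{it}^4\to1-\alpha/2$.*

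**Proof.** For (i), $K\|Me_i\|$ is at least the distance of $\eta_i$ from the line spanned by $\Psi_i^{-1}\mathbf 1$. For each $j\le T/2$, choose a unit vector $a_j$ that is supported on $\{2j-1,2j\}$ and orthogonal to this line. Then $K\|Me_i\|\ge\max_j|a_j'\eta_i|$.

These variables are independent. One entry of $a_j$ is at least $2^{-1/2}$ in absolute value, so $\mathrm P(|a_j'\eta_i|>x)\ge cx^{-\alpha}$ for large $x$. Hence $\mathrm P(\|Me_i\|\le x)\le\exp(-cTx^{-\alpha})$ for $x\ge\sqrt T$, and
$$\mathrm P\Big(\frac{T^{2/\alpha}}{T+\|Me_i\|^2}>x\Big)\le\exp(-cx^{\alpha/2})\quad\text{for all }x>0.$$
Since $w_i\le CT/(T+\|Me_i\|^2)$, the upper bounds follow. The lower bound on $\mathbf N$ follows from $\|Me_i\|\le K\|\eta_i\|=O_P(T^{1/\alpha})$.

For (ii), rank the entries of $T^{-1/\alpha}e_i$ by absolute value. For each $k$, the first $k$ converge jointly to $J_1,\dots,J_k$ (LePage et al., 1981). The entries smaller than $\epsilon$ in absolute value have expected sum of squares at most $C\epsilon^{2-\alpha}$. So the convergence holds in $\ell^2$.

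Centering has a negligible effect. Indeed, $\|e_i-Me_i\|=T^{-1/2}|\sum_te_{it}|$, which is at most $\sqrt{k/T}\,\|e_i\|$ plus the norm of the entries of rank above $k$. The expansion of $\beta_i$ follows from (3).

Finally, $\mathbb Ee^{-s\zeta}=e^{-\Phi(s)}$ with $\Phi(s)=\Gamma(1-\alpha/2)s^{\alpha/2}$. The Mecke formula for Poisson processes gives $\mathbb E[e^{-s\zeta}\sum_kJ_k^4]=-\Phi''(s)e^{-\Phi(s)}$. Using $\zeta^{-m}=\Gamma(m)^{-1}\int_0^\infty s^{m-1}e^{-s\zeta}ds$, we get
$$\mathbb E\zeta^{-1}=\theta_\alpha,\qquad \mathbb E\frac{\sum_kJ_k^4}{\zeta^2}=1-\frac\alpha2,\qquad \mathbb E\frac{\sum_kJ_k^4}{\zeta^4}=\frac{(2-\alpha)\Gamma(1+4/\alpha)}{12\,\Gamma(1-\alpha/2)^{4/\alpha}}. \tag{C.1}$$
The last two claims follow from (C.1) and uniform integrability. The second of them is known; see Heiny and Yao (2022). $\Box$

**Lemma 4.** *Let $u$ be a uniform permutation of a fixed unit vector in $\mathbb R^T$ whose entries sum to zero, with $T\ge4$. Put $p_k:=\sum_tu_t^k$. Then $\mathbb Eu=0$, $\mathbb E[uu']=M/(T-1)$, and:*

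*(i) $\mathbb E[(a'u)uu']=\dfrac{Tp_3}{(T-1)(T-2)}\,M\,\mathrm{diag}(a)\,M$ whenever $\mathbf 1'a=0$;*

*(ii) $\mathbb E(u'Qu)^2\le C\|Q\|_F^2/T^2$ whenever $Q$ has zero diagonal;*

*(iii) under Assumption 1, $\mathbb E\|V'u\|^4\le C/T^2$.*

**Proof.** The first two moments follow from exchangeability. Depending on whether three, exactly two, or none of the indices coincide, $\mathbb E[u_ju_ku_l]$ equals
$$\frac{p_3}T,\qquad-\frac{p_3}{T(T-1)},\qquad\frac{2p_3}{T(T-1)(T-2)}.$$
In the same three cases, $T^2\sum_tM_{jt}M_{kt}M_{lt}$ equals $(T-1)(T-2)$, $-(T-2)$, and $2$. This proves (i).

For (ii), take $Q$ symmetric with $\|Q\|_F=1$. The sums over distinct indices of $u_j^2u_k^2$, $u_j^2u_ku_l$, and $u_ju_ku_lu_m$ are $1-p_4$, $2p_4-1$, and $3-6p_4$. So their expectations are $O(T^{-2})$, $O(T^{-3})$, and $O(T^{-4})$. By the Cauchy–Schwarz inequality, the absolute values of the corresponding coefficients in $(u'Qu)^2$ sum to $O(1)$, $O(T)$, and $O(T^2)$.

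For (iii), let $a$ be a column of $V$, so that $\sum_ta_t^4\le C/T$. The off-diagonal part of $(a'u)^2$ is handled by (ii). The diagonal part satisfies
$$\mathbb E\Big(\sum_ta_t^2u_t^2\Big)^2\le\frac1T\sum_ta_t^4+\frac1{T(T-1)}.\qquad\Box$$

**Lemma 5.** *Under Assumptions 1 and 3, define*
$$\delta_i:=\frac{2\sqrt T}{(T-1)(T-2)}\,\mathbb E\Big[\beta_i\sum_tz_{it}^3\Big],\qquad \delta:=\sum_i\delta_i.$$
*Then $\|\delta_i\|\le CT^{-1-1/\alpha}$, and the following hold.*

*(i) With a remainder whose norm is at most $9\,\mathbb Ew_i/(T-1)$,*
$$\mathbb E[y_iy_i']=\frac M{T-1}+V\mathbb E[\beta_i\beta_i']V'-M\,\mathrm{diag}(\delta_i'f_1,\dots,\delta_i'f_T)\,M+\text{remainder}.$$

*(ii) $\sum_i\|P^\perp\mathbb E[y_iy_i']V\|_F\le C(\nu/T+dT^{-1/\alpha})$, and $\|RV\|=O_P(\sqrt{\nu+d}+\nu/T+\|\delta\|)$.*

*(iii) If $\alpha>1/2$ or $e_{it}$ is symmetric, then $\|\delta\|+\|\mathbb ER\|=o(\nu)$ and*
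$$\|R-\mathbb ER\|=O_P\big(\sqrt{(\nu+d)\log T}+\log T\big).$$

**Proof.** The bound on $\delta_i$ follows from Lemma 3(i).

For (i), drop the index $i$. From $\bar y\bar y'=(1+\xi)yy'$ we obtain the identity
$$yy'=\bar y\bar y'-\xi\,\bar y\bar y'+\xi^2yy'.$$
Condition on the order statistics of $e$. This fixes $\beta$ and $w$, and Lemma 4 applies to $u$. With $a:=V\beta$,
$$\mathbb E[\bar y\bar y']=aa'+\frac{1-w}{T-1}M,\qquad \|\mathbb E[\xi^2yy']\|\le\mathbb E\xi^2\le\frac{4w}{T-1},$$
$$\mathbb E[\xi\,\bar y\bar y']=\frac{4(1-w)}{T-1}aa'+\frac{2T\sum_tz_t^3}{(T-1)(T-2)}M\,\mathrm{diag}(a)\,M .$$
Since $a_t=\beta'f_t/\sqrt T$ and $\|a\|^2=w$, part (i) follows.

For (ii), any $a\in\mathbb R^r$ satisfies
$$\|M\,\mathrm{diag}(a'f_t)\,MV\|_F^2\le\|a\|^2\,T^{-1}\sum_t\|f_t\|^4\le C\|a\|^2.$$
Also, by independence and (5), $\mathbb E\|(S-\mathbb ES)V\|_F^2\le\sum_i\mathbb E\|V'y_i\|^2\le C(\nu+d)$. Combine these bounds with (i).

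For (iii), $\delta=0$ under symmetry. If $\alpha>1/2$, Assumption 3(b) gives
$$\|\delta\|\max_t\|f_t\|\le C\nu T^{1/\alpha-2}\max_t\|f_t\|=o(\nu).$$
The first claim follows from (i). The second follows from (T2), because $\sum_i\mathbb E(y_iy_i')^2=\mathbb ES$ has norm $O(\nu+d)$. $\Box$

**Lemma 6.** *Under Assumption 3(a), let $S^e:=U U'$, and let $\mathcal T$ be any fixed set of at least $cT$ dates.*

*(i) If $d\gg\log T$, then both $\max_{t\in\mathcal T}S^e_{tt}-d$ and $\|S^e-\kappa M\|$ equal $(1+o_P(1))\Delta$. The off-diagonal part of $S^e-\kappa M$ has norm $o_P(\Delta)$.*

*(ii) If $d\ge c$, then $(\max_tS^e_{tt}-d)/\sqrt d\to_P\infty$.*

*(iii) If $c\le d=o(\log T)$, then $\max_tS^e_{tt}/d\to_P\infty$.*

**Proof.** We have $\mathbb ES^e=\kappa M$, whose diagonal entries equal $d$. By Lemma 3, $S^e_{tt}=\sum_iu_{it}^2$ has variance $d(1-\alpha/2+o(1))$. If $d\gg\log T$, Bernstein's inequality and a union bound give
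$$\max_t|S^e_{tt}-d|\le(1+o_P(1))\Delta.$$

Let $A_i$ be the centered off-diagonal part of $u_iu_i'$. Then $\|A_i\|\le2$ and
$$\mathbb EA_i^2\preceq2\,\mathbb E[u_iu_i']+2\,\mathbb E\,\mathrm{diag}(u_{it}^4)\preceq\frac4{T-1}I_T .$$
So $\sigma^2\le Cd$, and Lemma 4(ii) gives $v^2\le Cd/T$. By (T3), $\|\sum_iA_i\|=o_P(\Delta)$ when $d\gg\log T$.

For the lower bounds, let $\mathrm P^*$ denote probability given the order statistics of all series. By (T5),
$$\mathrm P^*\Big(\max_{t\in\mathcal T}S^e_{tt}\le x\Big)\le\{1-\mathrm P^*(S^e_{11}>x)\}^{cT}.$$
It therefore suffices to show that $T\,\mathrm P^*(S_{11}^e>x)\to_P\infty$ for the relevant $x$. Under $\mathrm P^*$, $S^e_{11}$ is a sum of independent variables in $[0,1]$. Its mean is $d$, and its variance is $d(1-\alpha/2+o_P(1))$ by the law of large numbers.

For (i), take $x=d+(1-\epsilon)\Delta$. By (T4), the probability is at least $T^{-(1+\epsilon)(1-\epsilon)^2+o_P(1)}$, and $(1+\epsilon)(1-\epsilon)^2<1$.

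For (iii), note that $\mathrm P(J_1^2>\zeta/2)>0$. So, with probability tending to one, at least $cn$ series have an entry with $u_{it}^2>1/2$. Then $2S^e_{11}$ dominates a binomial variable with $\lfloor cn\rfloor$ trials and success probability $1/T$. For each fixed $m$, this variable equals $\lceil3md\rceil$ with probability at least $e^{-C_md}=T^{-o(1)}$. Take $x=md$.

For (ii), bounded $d$ is covered by (iii). If $d\to\infty$, take $x=d+m\sqrt d$. The probability is bounded away from zero by the CLT. $\Box$

**Lemma 7.** *Let $R$ be defined by (8).*

*(i) Suppose that $\|RV\|=o_P(N)$ and that, for some $\epsilon>0$, $\|R\|\le(1-\epsilon)N$ with probability tending to one. Then $\mathcal D\to_P0$.*

*(ii) If $\|R\|=o_P(N)$, then also $\hat H\hat H'\to_PI_r$, $\hat D=\hat H\mathbf N\hat H'+o_P(N)$, and*
$$(\hat V-V\hat H')\hat D=P^\perp SV\hat H'+o_P(\|P^\perp SV\|).$$

**Proof.** By the Courant–Fischer theorem, $\hat D_{rr}\ge\mu_r(V'SV)-\kappa\ge N-\|RV\|$. On the event that this is positive, $M\hat V=\hat V$, and so $\hat V\hat D=V\mathbf N\hat H'+R\hat V$. Multiplying by $P^\perp$ gives
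$$P^\perp\hat V\hat D=P^\perp RV\hat H'+P^\perp RP^\perp\hat V,\qquad P^\perp RV=P^\perp SV .$$
Hence $\mathcal D\,(\hat D_{rr}-\|R\|)\le\|P^\perp SV\|\le\|RV\|$, which proves (i).

Under the condition of (ii), the same inequality gives $\mathcal D=O_P(\|P^\perp SV\|/N)$. So the last term in the display is $o_P(\|P^\perp SV\|)$. The remaining claims follow from $\|\hat H\hat H'-I_r\|=\mathcal D^2$ and $\hat D=\hat H\mathbf N\hat H'+\hat V'R\hat V$. $\Box$
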